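# A Decomposition of Totally Equimodular Matrices and Its Consequences for Integer Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Totally equimodular matrices are the constraint matrices that define a box-totally dual integral polyhedron for every right-hand side. Chervet, Grappe, Lacroix, Pisanu, and Wolfler Calvo showed that they include the edge-vertex incidence matrices of all graphs, and deduced that integer programming over them is NP-hard. We prove converses of both facts.

First, we give a decomposition theorem for totally equimodular matrices of arbitrary rank. Up to row scaling, they are exactly the matrices built by suitable 2-sums from three basic classes: edge-vertex incidence matrices of signed graphs, a class of $\pm1$ matrices, and a class of matrices that become totally unimodular when at most two columns are deleted.

Second, integer programming over a $0,1$ totally equimodular matrix $A$ reduces in polynomial time to the maximum weight stable set problem in graphs whose incidence matrices are submatrices of $A$. Moreover, for every fixed $\Delta$, integer programming is polynomial over all integer totally equimodular matrices whose minors are at most $\Delta$ in absolute value.

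**Keywords:** Totally equimodular matrix · Box-TDI polyhedron · Decomposition · Bounded subdeterminants

## 1 Introduction

A matrix is *totally unimodular (TU)* when all its minors are $0$ or $\pm1$. Integer programs with a TU constraint matrix can be solved by linear programming. By Seymour's theorem [17], every TU matrix is assembled by 1-, 2-, and 3-sums from network matrices, their transposes, and two sporadic matrices.

A rational matrix is *totally equimodular (TE)* when, for each set of linearly independent rows, the nonzero maximal minors on these rows are equal up to sign. These matrices were introduced by Chervet, Grappe, and Robert [5]. They proved that $A$ is TE exactly when $\{x: Ax\le b\}$ is a box-totally dual integral (box-TDI) polyhedron for all rational $b$. We refer to [16, Section 22.4] for box-total dual integrality, which our proofs do not use.

The class is much larger than that of TU matrices. Chervet, Grappe, Lacroix, Pisanu, and Wolfler Calvo [4] proved that it contains the edge-vertex incidence matrix of every graph. Hence the stable set problem is an integer program over a TE matrix, and such programs are NP-hard. They concluded by asking for a description of the $0,1$ and of the $0,\pm1$ TE matrices.

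The case of full row rank is now well understood. Chervet, Grappe, and Vallée [6] partitioned the rows of such a matrix into four kinds of bricks. Choi and Vallée [7] classified the bricks of the last kind, and Grappe and Vallée [11] obtained a polynomial-time recognition algorithm for this case. In arbitrary rank, TE matrices have been characterized by obstructions: forbidden submatrices by Pisanu [14], and excluded matroid minors by Grappe and Vallée [12]. Whether general TE matrices admit a decomposition theorem was asked in [6, Section 3.2] and is listed as open in [11].

A related open problem is whether integer programs with bounded minors can be solved in polynomial time. This is known when the minors are at most two in absolute value [2], when each row has at most two nonzero entries [10], and for some matrices close to TU matrices [1].

**Contributions.** We prove a decomposition theorem for all TE matrices (Theorem 8 and Corollary 9). Its only operation is a 2-sum. An indecomposable $0,\pm1$ TE matrix is of one of three kinds:

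- it has at most two nonzero entries per row;
- apart from zero and unit rows, it is a $\pm1$ matrix with prescribed minors;
- its minors are at most two in absolute value, and deleting at most two columns makes it TU.

In the last two cases, fixing the values of two linear forms leaves a TU system up to scaling. In this sense, the incidence matrices of [4] and their signed versions are the only indecomposable TE matrices that can be far from TU.

We derive two algorithmic results (Theorem 18). For $0,1$ TE matrices, the stable set problem is the only source of hardness: integer programming over $A$ reduces to weighted stable set problems in graphs whose incidence matrices occur in $A$. For integer TE matrices whose minors are bounded by a constant, integer programming is polynomial. The latter result uses the algorithm of Fiorini, Joret, Weltge, and Yuditsky [10] on the pieces of the first kind.

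**Outline.** Section 2 collects definitions and tools. Section 3 proves the decomposition theorem, and Section 4 applies it to integer programming.

## 2 Preliminaries

### 2.1 Matrices and rays

In a TE matrix, the nonzero entries of a row are equal up to sign, and scaling rows does not affect total equimodularity. Unless stated otherwise, our matrices therefore have entries in $\{0,\pm1\}$. Submatrices of TE matrices are TE, and so are matrices obtained by changing the signs of rows or columns.

Let $A$ have $n$ columns. We denote by $E=E(A)$ the family formed by the rows of $A$ and the unit row vectors $e_1,\dots,e_n$. We write $\langle X\rangle$ for the rational span of $X$. A statement holds *modulo* a subspace $F$ if it holds for the images in $\mathbb Q^n/F$.

A *ray* of $A$ is an integer vector with coprime entries that spans the common kernel of $n-1$ linearly independent members of $E$. Thus a vector $x\ne0$ is a multiple of a ray if and only if the members of $E$ vanishing on $x$ have common kernel $\langle x\rangle$. A ray of a submatrix, padded with zeros, is a ray of $A$.

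**Observation 1 (see [5]).** *A rational matrix is TE if and only if all its rays are $0,\pm1$ vectors.*

Indeed, a ray is proportional to the vector of signed maximal minors of a $k\times(k+1)$ submatrix of rank $k$, and any two column bases of a matrix are connected by single exchanges.

**Observation 2 (see [6]).** *In a TE matrix, two rows containing a $2\times2$ minor equal to $\pm2$ have the same support.*

Otherwise these two rows would also contain a minor equal to $\pm1$.

We use the trims of [6], while keeping track of unit vectors. Let $A$ be TE, let $r\in E$, and let $r_j\ne0$. The *image* of a vector $v$ is $v-v_jr_jr$ with coordinate $j$ deleted. The *trim of $A$ at $(r,j)$* is the matrix formed by the images of $e_j$ and of the rows of $A$. Its rays are the rays $g$ of $A$ with $rg=0$, with coordinate $j$ deleted. Hence the trim is TE, and we scale its rows to be $0,\pm1$. Up to scaling, trimming writes the family $E$ modulo $\langle r\rangle$.

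A matrix is *minimally non-TU* if it is not TU but all its proper submatrices are.

**Theorem 3 (Gomory, see Camion [3]).** *A minimally non-TU $0,\pm1$ matrix is square and has determinant $\pm2$.*

Let $\Delta(A)$ be the largest absolute value of a minor of $A$, where the empty minor equals $1$.

**Theorem 4 (Fiorini et al. [10]).** *For every fixed $\Delta$, the program $\max\{w^\top x: Ax\le b,\ x\in\mathbb Z^n\}$ can be solved in polynomial time when $A$ is an integer matrix with $\Delta(A)\le\Delta$ and at most two nonzero entries per row.*

### 2.2 Matrices and 2-sums

A member $p$ of $E$ is *tame* if $pg\in\{0,\pm1\}$ for every ray $g$. Unit vectors are tame in a TE matrix. A tame row remains tame in every submatrix that retains it.

Given a nonzero row $p$ and a column $c$, consider

$$
A'=\begin{bmatrix}A_1\\ p\end{bmatrix},\qquad A''=\begin{bmatrix}c& A_2\end{bmatrix},\qquad A=\begin{bmatrix}A_1&0\\ cp&A_2\end{bmatrix}. \tag{1}
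$$

We call $A$, with its rows and columns in any order, the *2-sum* of the *factors* $A'$ and $A''$. The 2-sum is *tame* if $p$ is tame in $A'$. We allow $c=0$, so direct sums are included.

A *module* of $A$ is a set $J$ of columns with $2\le|J|\le n-1$ such that the rows whose support is not contained in $J$ have rank at most one on $J$. A matrix is *prime* if it has no module.

A module $J$ yields a presentation (1), in which $A_1$ consists of the rows supported in $J$, restricted to $J$. When $c=0$, we take a unit vector for $p$. Both factors have fewer than $n$ columns. Up to signs, and up to that added unit row, both are submatrices of $A$.

**Lemma 5.** *A tame 2-sum of TE matrices is TE. Conversely, every module of a TE matrix presents it as a tame 2-sum of TE matrices.*

*Proof.* Let $x=(x_1,x_2)$ be a ray of the tame 2-sum $A$, and let $t=px_1$. Let $Z$ be the set of members of $E(A)$ vanishing on $x$.

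Suppose that $t=0$. Then $Z$ vanishes on $(x_1,0)$, so $x_1=0$ or $x_2=0$. In the first case $x_2$ is a ray of $A_2$, and in the second $x_1$ is a ray of $A'$.

Suppose that $t\ne0$. Let $y$ be annihilated by the members of $E(A')$ vanishing on $x_1$. Then $Z$ vanishes on $(y,\frac{py}{t}x_2)$, so $y$ is a multiple of $x_1$. Thus $x_1$ is a multiple of a ray of $A'$. As $p$ is tame, the nonzero entries of $x_1$ are $\pm t$. Next, let $(s,y)$ be annihilated by the members of $E(A'')$ vanishing on $(t,x_2)$. Then $Z$ vanishes on $(\frac stx_1,y)$. Thus $(t,x_2)$ is a multiple of a ray of $A''$, and the nonzero entries of $x_2$ are $\pm t$ too.

In all cases $x$ is a $0,\pm1$ vector, so $A$ is TE.

For the converse, only the tameness of $p$ when $c\ne0$ needs a proof. Since $A_2$ has no zero row, $A$ contains $\left[\begin{smallmatrix}A_1&0\\p&1\end{smallmatrix}\right]$ up to signs. If $g$ is a ray of $A'$ with $pg\ne0$, then $(g,-pg)$ is a ray of this submatrix. Hence $pg=\pm1$. □

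**Lemma 6.** *Let $(X,Y)$ be a partition of $E$ whose two sides have rank at least two. If $\dim(\langle X\rangle\cap\langle Y\rangle)\le1$, then the unit vectors of one side index a module.*

*Proof.* Let $J_X$ and $J_Y$ index the unit vectors in $X$ and in $Y$. Let $\rho_X$ be the rank of $X$ on the columns $J_Y$, and define $\rho_Y$ symmetrically. Then $\dim\langle X\rangle=|J_X|+\rho_X$ and $\dim\langle Y\rangle=|J_Y|+\rho_Y$, so $\rho_X+\rho_Y\le1$. Say $\rho_X=0$. Then $|J_X|\ge2$ and $|J_Y|\ge1$. The rows not supported in $J_X$ belong to $Y$, so they have rank at most one on $J_X$. □

The next lemma is a form of Tutte's linking theorem [19].

**Lemma 7.** *Let $U,V$ be subspaces and $Z$ a finite family of vectors. Let $\kappa$ be the minimum of $\dim\big((U+\langle Z_1\rangle)\cap(V+\langle Z_2\rangle)\big)$ over the partitions $(Z_1,Z_2)$ of $Z$. There is $G\subseteq Z$ such that $\langle G\rangle\cap U=\langle G\rangle\cap V=0$ and, modulo $\langle G\rangle$, the spaces $U$ and $V$ meet in dimension at least $\kappa$. A minimizing partition can be found in polynomial time.*

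*Proof.* Let $r_U$ and $r_V$ be the rank functions of $Z$ modulo $U$ and modulo $V$. The dimension to be minimized equals
$$\dim U+\dim V+r_U(Z_1)+r_V(Z_2)-\dim(U+V+\langle Z\rangle).$$
Matroid intersection [9] provides a minimizing partition and a common independent set $G$ of size $r_U(Z_1)+r_V(Z_2)$. Modulo $\langle G\rangle$, the spaces $U$ and $V$ meet in dimension $\dim U+\dim V+|G|-\dim(U+V+\langle G\rangle)\ge\kappa$. □

## 3 Decomposition of totally equimodular matrices

Call a $0,\pm1$ matrix *closed* if each of its minimally non-TU submatrices contains all the nonzero entries of its rows. This strengthens the parity condition studied in [14]. A $0,\pm1$ matrix with $n$ columns is *basic* if it is of one of the following kinds.

- An *incidence matrix* has at most two nonzero entries per row.
- In a *sign matrix*, each row with at least two nonzero entries has no zero entry. Moreover, for all $k<n$, the $k\times k$ minors on these rows belong to $\{0,\pm2^{k-1}\}$.
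- A *near-TU matrix* is closed, has all its minors in $\{0,\pm1,\pm2\}$, and becomes TU after the deletion of at most two columns.

Every TU matrix is near-TU.

**Theorem 8.** *Every basic matrix is TE, and every prime $0,\pm1$ TE matrix is basic.*

By Lemma 5 and induction on the number of columns, this gives the decomposition. For its second statement, note that a $0,1$ sign matrix is TU.

**Corollary 9.** *A $0,\pm1$ matrix is TE if and only if it is obtained from basic matrices by tame 2-sums. A $0,1$ matrix is TE if and only if it is obtained by tame 2-sums from $0,1$ incidence matrices and $0,1$ near-TU matrices.*

Two columns are needed in the definition of near-TU matrices. Indeed, append the row $(1,1,1,1)$ to the edge-vertex incidence matrix of $K_4$. The result is prime and TE, and deleting any one column leaves the incidence matrix of a triangle as a submatrix.

The first half of Theorem 8 is easy. Sign matrices are TE by definition, since zero and unit rows do not change the rays. Incidence matrices are closed, because every row of a minimally non-TU matrix has at least two nonzero entries.

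Finally, closed matrices are TE, by induction on the number of rows. Let $R$ be a set of independent rows that is not TU, and let $M$ be a minimally non-TU submatrix of $R$. Delete from $R$ the rows and columns of $M$; the resulting matrix is closed. Each nonzero maximal minor of $R$ is $\pm\det M$ times a maximal minor of this smaller matrix.

The second half of Theorem 8 follows from Lemmas 16 and 17 below. A *triple* is a set of three pairwise nonparallel rows with the same support. These two lemmas treat the matrices without and with a triple, respectively.

### 3.1 Laces

Throughout the rest of this section, $A$ is TE. A *lace* is a set of rows that is independent over $\mathbb Q$ and minimally dependent modulo $2$. These are the te-laces of [6], described through the binary matroid as in [11].

A lace has at least two rows, and it is not TU because its maximal minors are even. Conversely, by Theorem 3, the rows of a minimally non-TU submatrix have only even maximal minors, so they contain a lace. Hence **a set of rows is TU if and only if it contains no lace.**

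Parts of the next two lemmas can be extracted from [3,6]. We give direct proofs.

**Lemma 10.** *Let $L$ be a lace with $k$ rows.*

1. *If $L_0$ is a nonsingular $k\times k$ submatrix of $L$ and $\ell\in L$, then the kernel of $L_0$ without row $\ell$ is spanned by a vector $g_\ell\in\{\pm1\}^k$. These $k$ vectors are linearly independent.*
2. *The nonzero columns of $L$ form exactly $k$ parallel classes $S_1,\dots,S_k$. Thus $\langle L\rangle$ has a basis of $0,\pm1$ vectors $s_1,\dots,s_k$ with supports $S_1,\dots,S_k$.*
3. *If $A$ has no triple, then every $r\in E$ is proportional to $s_i$ on $S_i\cap\operatorname{supp}(r)$, for each $i$.*

*Proof.* (1) The set $L\setminus\{\ell\}$ is independent modulo $2$, so one of its maximal minors is odd. Hence all the nonzero ones are odd. Therefore $L_0$ has rank $k-1$ modulo $2$, and its kernel modulo $2$ has a single nonzero vector $u$.

Let $g_\ell$ be the ray spanning the kernel of $L_0$ without row $\ell$. These rays are independent, since they are multiples of the columns of $L_0^{-1}$. The rows of $L$ sum to zero modulo $2$, so $g_\ell\equiv u$ for every $\ell$. Thus these $k$ independent $0,\pm1$ vectors have the same support, and $u=\mathbf 1$.

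(2) If $k=2$, the two rows have the same support and the claim is clear. Let $k\ge3$. We have just shown that, in each column basis of $L$, the only dependency modulo $2$ is the sum of all columns.

Let $v$ be a nonzero column outside $L_0$, and let $v'$ be a column of $L_0$ occurring in the expression of $v$. Exchanging $v'$ for $v$ gives another basis, so $v\equiv v'\pmod 2$. As $k\ge3$, the columns of $L_0$ are distinct modulo $2$. So $v'$ is unique, and $v=\pm v'$.

(3) At least two rows of $L$ are nonzero on $S_i$. If the claim fails, each of them forms a minor $\pm2$ with $r$. By Observation 2, they form a triple with $r$. □

**Lemma 11.** *Suppose that $A$ has no triple. Then its trim at $(r,j)$ has no triple. If $L$ is a lace and $r\notin\langle L\rangle$, then the image of $L$ is a lace.*

*Proof.* Let $R=\operatorname{supp}(r)$, and suppose that three pairwise nonparallel images have support $T$. By Observation 2, each of their preimages $v$ is of one of three types:

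- (α) $v_j=0$ and $\operatorname{supp}(v)=T$;
- (β) $v_j\ne0$ and $\operatorname{supp}(v)=T\triangle R$;
- (γ) $\operatorname{supp}(v)=R$, in which case $T\subseteq R$.

In each case the image is proportional to $r$ on $T\cap R$. As the images are not parallel, $T\not\subseteq R$, so type (γ) does not occur. Both other types occur, since $A$ has no triple.

A vector of type (α) and one of type (β) have different supports, so they are proportional on $T\setminus R$ by Observation 2. Hence the three images are proportional on $T\setminus R$, and also on $T\cap R$. This leaves only two possible vectors up to sign, a contradiction.

For the second claim, suppose that $r$ is in the span of $L$ modulo $2$. Then $R$ is a union of classes $S_i$, and Lemma 10(3) gives $r\in\langle L\rangle$, a contradiction. In particular, no row of $L$ has support $R$, so the images of these rows need no scaling. As $r$ is outside the span of $L$ over both fields, these images are independent over $\mathbb Q$ and minimally dependent modulo $2$. □

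The following local statement drives the whole decomposition.

**Lemma 12.** *Suppose that $A$ has no triple, has $k+1$ columns, and contains a lace $L$ with $k$ rows. If $e_y$ and $e_z$ are distinct unit vectors outside $\langle L\rangle$, then every member of $E$ outside $\langle L\rangle$ is $\pm e_y$ or $\pm e_z$.*

*Proof.* By Lemma 10(2), one parallel class of $L$ is $\{y,z\}$ and the others are singletons. Changing a sign if necessary, assume that columns $y$ and $z$ of $L$ are equal. Then $d=(e_y-e_z)^\top$ spans the kernel of $L$.

Let $r\in E\setminus\langle L\rangle$, so that $r_y\ne r_z$. By Lemma 10(3), one of these entries is zero. By symmetry, assume that $r_y=1$ and $r_z=0$.

Apply Lemma 10(1) to the columns other than $z$. Extend each $g_\ell$ by a zero at $z$, and choose its sign so that its entry at $y$ is $1$. The integer vector $g_\ell-(rg_\ell)d$ spans the kernel of $(L\setminus\{\ell\})\cup\{r\}$. It has an entry $\pm1$ outside $\{y,z\}$, so it is a ray. Its entries at $y$ and $z$ are $1-rg_\ell$ and $rg_\ell$. Hence $rg_\ell\in\{0,1\}$.

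The parity of $rg_\ell$ is that of $|\operatorname{supp}(r)|$, which does not depend on $\ell$. So either $r$ or $r-e_y$ vanishes on all the $g_\ell$. These vectors span $\{x:x_z=0\}$, and $r_z=0$. Since $r\ne0$, we get $r=e_y$. □

### 3.2 Prime matrices without a triple

In this subsection, $A$ is TE and has no triple. For Lemmas 13 to 15, we fix a lace $L$ and let $K=\langle L\rangle$.

A subspace $F$ is *admissible* if it is spanned by members of $E$ and $F\cap K=0$. We then identify $K$ with its image modulo $F$. Consider the members of $E$ outside $K+F$, taken modulo $K+F$. The connected components of the matroid they represent are the *$F$-bridges*.

The *attachment* of an $F$-bridge $X$ is the intersection of $\langle X\rangle$ and $K$, both taken modulo $F$. Modulo $K+F$, the spans of the bridges form a direct sum. Hence the attachment is also the intersection of $\langle X\rangle$ and $\langle E\setminus X\rangle$ modulo $F$.

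**Lemma 13.** *Let $F$ be admissible and let $X$ be an $F$-bridge. If a nonzero vector $w\in K$ is, modulo $F$, a linear combination of unit vectors of $X$, then the attachment of $X$ is $\langle w\rangle$.*

*Proof.* Choose a set $B$ of unit vectors forming a basis modulo $K+F$. Modulo $F$, each $v\in E$ has a unique expression
$$v=\sum_{b\in B}v[b]\,b+\varphi(v),\qquad\varphi(v)\in K.$$
Let $H$ be the bipartite graph joining $v\in E\setminus B$ to $b\in B$ when $v[b]\ne0$. The bridges are the components of $H$ that meet $B$, and the attachment of $X$ is $\langle\varphi(X)\rangle$.

If the lemma fails, then some component of $H$ contains a unit vector $u$ and a member $r$ such that $\varphi(u)$ and $\varphi(r)$ are linearly independent. Among all choices of $F,B,u,r$ with this property, take one that minimizes the distance from $u$ to $r$ in $H$. Note that $u,r\notin B$.

Suppose first that $u$ and $r$ have a common neighbor $b$. The space $F'=F+\langle B\setminus\{b\}\rangle$ is admissible, and $K+F'$ is a hyperplane. The vectors $b,u,r$ lie outside this hyperplane and are independent modulo $F'$.

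Extend $\{b,u\}$ to a set $B'$ of unit vectors forming a basis modulo $F'$. Every nonzero vector of $F'$ has a nonzero entry outside the columns of $B'$. We can thus pass to the quotient by $F'$ through successive trims in columns outside $B'$. By Lemma 11, the resulting matrix has no triple and $L$ remains a lace. This matrix has $|L|+1$ columns, and $b,u,r$ contradict Lemma 12.

Therefore a shortest path has the form $u,b_1,v,b_2,\dots,r$. By minimality, $\varphi(v)$ is a multiple of $\varphi(u)$. Replace $F$ by the admissible space $F+\langle v\rangle$, and $B$ by $B\setminus\{b_1\}$. This amounts to substituting
$$b_1=-\frac1{v[b_1]}\Big(\sum_{b\ne b_1}v[b]\,b+\varphi(v)\Big).$$
The members of the path after $b_2$ do not involve $b_1$, so their expressions are unchanged.

Let $u'=b_1$ if $\varphi(v)\ne0$, and $u'=u$ otherwise. In both cases $u'$ is a unit vector that is now adjacent to $b_2$, and its new value of $\varphi$ is a nonzero multiple of the old $\varphi(u)$. The pair $u',r$ contradicts minimality. □

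**Lemma 14.** *If $A$ is prime, then $L$ has exactly $|L|$ nonzero columns.*

*Proof.* Suppose that $|S_i|\ge2$ for some class of Lemma 10. The unit vectors indexed by $S_i$ form a circuit modulo $K$, so they lie in one $F$-bridge $X$ for $F=0$. Their span contains $s_i$. By Lemma 13, $\langle X\rangle\cap\langle E\setminus X\rangle=\langle s_i\rangle$. Both $X$ and $E\setminus X\supseteq L$ have rank at least two, so Lemma 6 gives a module. □

Let $S(L)$ be the set of nonzero columns of $L$. When $A$ is prime, $K$ is thus the space of all vectors supported in $S(L)$.

**Lemma 15.** *If $A$ is prime, then each row with at least three nonzero entries has at most one of them outside $S(L)$.*

*Proof.* Let $a$ be a counterexample. Let $T$ be the set of unit vectors indexed by $\operatorname{supp}(a)\setminus S(L)$, and let $U=\langle T\rangle$. Let $q\in U$ be the vector with $a-q\in K$. We have $|T|\ge2$. Since $|T|\ge3$ or $a\notin U$, we also have
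$$\dim(U+\langle a\rangle)\ge3. \tag{2}$$

*Step 1: there is a partition $(X,Y)$ of $E$, with $T\subseteq X$ and $L\cup\{a\}\subseteq Y$, such that $\langle X\rangle$ and $\langle Y\rangle$ meet in dimension at most one modulo $\langle a\rangle$.*

Suppose not. Apply Lemma 7 modulo $\langle a\rangle$ to $U$, $K$, and $E\setminus(T\cup L\cup\{a\})$. We obtain a set $G$ such that $U$ and $K$ meet in dimension at least two modulo $\langle a,G\rangle$. Moreover, $\langle a,G\rangle$ is admissible and meets $U$ only inside $\langle a\rangle$.

We have $U\cap K=0$, and taking the quotient by one vector raises the dimension of an intersection by at most one. So there is $G_0\subseteq G$ such that, modulo $F=\langle a,G_0\rangle$, the spaces $U$ and $K$ meet in a line $\langle w\rangle$.

Let $X'$ be an $F$-bridge meeting $T$, and let $q'$ be the restriction of $q$ to the coordinates of $T\cap X'$. Since $q\in K+F$ and the bridges form a direct sum modulo $K+F$, we have $q'\in K+F$. If $q'\notin F$, then $q'$ is a nonzero multiple of $w$ modulo $F$. If $q'\in F$, then $q'=a$, so $T\subseteq X'$. In both cases $w$ is, modulo $F$, a combination of unit vectors of $X'$. By Lemma 13, the attachment of $X'$ is $\langle w\rangle$.

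Let $X_0$ be the union of $T$ and of the $F$-bridges meeting $T$. The members of $T$ that lie in no bridge are multiples of $w$ modulo $F$. Hence $\langle X_0\rangle$ and $\langle E\setminus X_0\rangle$ meet in $\langle w\rangle$ modulo $F$. Further quotients by members of $E$ cannot raise the dimension of this intersection, because each member lies in one of the two spans. These spans contain $U$ and $K$, respectively. This contradicts the choice of $G$.

*Step 2: moving the intersection into $K$.*

Take the partition of Step 1, and let $\Lambda=\langle X\rangle\cap\langle Y\rangle$ in $\mathbb Q^n$. Then $q\in\Lambda$ and $\dim(\Lambda+\langle a\rangle)\le2$. By (2), $T\not\subseteq\Lambda$.

For every partition $(Y_1,Y_2)$ of $Y\setminus L$, we have
$$\langle L\cup Y_1\rangle\cap\langle X\cup Y_2\rangle=(K+\langle Y_1\rangle)\cap(\Lambda+\langle Y_2\rangle).$$
By Lemma 6, this space has dimension at least two. Lemma 7 then gives an admissible space $F'\subseteq\langle Y\rangle$ with $F'\cap\Lambda=0$, modulo which $\Lambda$ and $K$ meet in dimension at least two. As $\dim\Lambda\le2$, we obtain
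$$\Lambda\subseteq K+F'\subseteq\langle Y\rangle,\qquad \langle X\rangle\cap(K+F')=\Lambda,\qquad\langle X\rangle\cap F'=0. \tag{3}$$

*Step 3: finding a module.*

The nonempty set $T\setminus\Lambda$ is dependent modulo $\Lambda$, since $q\in\Lambda$. Let $C\subseteq T\setminus\Lambda$ be a circuit modulo $\Lambda$. Then $|C|\ge2$, and $\langle C\rangle$ contains a nonzero vector of $\Lambda$.

By (3), $C$ is a circuit modulo $K+F'$, so it lies in an $F'$-bridge $X'$. By (3) again, $\langle C\rangle$ contains a nonzero vector of $K$ modulo $F'$. Lemma 13 shows that the attachment of $X'$ has dimension one.

Modulo $K+F'$, the spans of $X$ and $Y$ meet trivially, so $X'\subseteq X$. Hence $\langle X'\rangle\cap F'=0$, and $\langle X'\rangle\cap\langle E\setminus X'\rangle$ has dimension at most one in $\mathbb Q^n$ as well. Since $C\subseteq X'$ and $L\subseteq E\setminus X'$, Lemma 6 gives a module, a contradiction. □

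**Lemma 16.** *A prime TE matrix without a triple is an incidence matrix or is near-TU.*

*Proof.* Suppose that some row $a$ has at least three nonzero entries.

Let $M$ be a minimally non-TU submatrix. Its rows contain a lace $L$. As $M$ is nonsingular and $|S(L)|=|L|$, the columns of $M$ include $S(L)$. By minimality, $M$ is the submatrix with rows $L$ and columns $S(L)$. Thus $A$ is closed.

By Lemma 15, $M$ misses at most one column of $\operatorname{supp}(a)$. So deleting any two columns of $\operatorname{supp}(a)$ leaves a TU matrix.

It remains to bound the minors. Let $R$ be a set of independent rows, and suppose that it contains distinct laces $L$ and $L'$. By Lemma 15, the set $S=S(L)\cap S(L')$ is nonempty. As $R$ is independent, $\langle L\cap L'\rangle=\langle L\rangle\cap\langle L'\rangle$, which is the space of vectors supported in $S$. Hence $L\cap L'$ consists of $|S|$ rows supported in $S$.

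These rows are independent modulo $2$, as they form a proper subset of $L$. However, each of them has even support, since it vanishes on a $\pm1$ vector by Lemma 10(1). This is impossible.

So $R$ contains at most one lace. If it contains none, it is TU. If it contains a lace $L$, then $R\setminus\{\ell\}$ is TU for each $\ell\in L$. The submatrix with rows $L$ and columns $S(L)$ is then minimally non-TU, so its determinant is $\pm2$. Each nonzero maximal minor of $R$ is, up to sign, this determinant times a minor of the TU matrix $R\setminus L$. □

### 3.3 Prime matrices with a triple

**Lemma 17.** *A prime TE matrix with a triple is a sign matrix.*

*Proof.* Let $S$ be the support of a triple, and let $R$ be the set of all rows with support $S$. Partition $S$ into the parallel classes of the columns of $R$. There are at least three classes, since $R$ contains a triple.

A $0,\pm1$ row meeting two classes forms a minor $\pm2$ with some row of $R$. By Observation 2, every row outside $R$ therefore meets at most one class.

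Consider the bipartite graph of the nonzero entries of the rows outside $R$. Suppose that it has a path between two different classes, and take a shortest one, say $j_0,r_1,j_1,\dots,r_h,j_h$. Then $h\ge2$, the inner columns lie outside $S$, and $r_2,\dots,r_{h-1}$ vanish on $S$.

Trim successively at $(r_2,j_1),\dots,(r_h,j_{h-1})$. The rows of $R$ are unaffected, while $r_1$ becomes a row meeting exactly two classes. This row forms a minor $\pm2$ with a row of $R$, but its support is not $S$. This contradicts Observation 2.

Hence no such path exists. Let $J$ be the set of columns reachable from a given class. A row not supported in $J$ either vanishes on $J$ or belongs to $R$, and $R$ has rank one on $J$. As $A$ is prime, $|J|=1$. Thus the columns of $R$ in $S$ are pairwise nonparallel, and every other row meeting $S$ has a single nonzero entry. Since $S$ is not a module, it contains all the columns.

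It remains to determine the minors of $R$. Suppose that some independent set $T\subseteq R$ with $k<n$ rows has nonzero maximal minors different from $\pm2^{k-1}$. Take $T$ minimal. Then $k\ge3$.

Pick $a\in T$ and a column $j$, and change signs so that row $a$ and column $j$ of $R$ consist of ones. Up to row signs, the trim of $R$ at $(a,j)$ is a $0,1$ matrix, in which a row $r$ becomes $(a-r)/2$. In particular, this trim has no triple.

For $a\in T'\subseteq T$, the nonzero maximal minors of the scaled image of $T'\setminus\{a\}$ are those of $T'$ divided by $\pm2^{|T'|-1}$. So the image of $T\setminus\{a\}$ is not TU, while its proper subsets are independent modulo $2$. It is therefore a lace. By Lemma 10(2), it has $k-1$ distinct nonzero columns, so the columns of $T$ form exactly $k$ parallel classes.

As $k<n$, two columns $y,z$ are parallel in $T$. We may assume that they are equal in $T$. They are not parallel in $R$, so some $r\in R$ has $r_y=-r_z$. Keep only $y$, $z$, and one column from each other parallel class of $T$.

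For any $a\in T$, trim as above in a column outside $\{y,z\}$. The image of $T\setminus\{a\}$ is again a lace, now with $k-1$ rows and $k$ columns. Its span contains neither $e_y$, nor $e_z$, nor the image of $r$. By Lemma 12, the image of $r$ is supported in $\{y,z\}$. That is, $r=\pm a$ on the other $k-1$ columns.

This holds for every $a\in T$. So $T$ has rank at most two, contradicting $k\ge3$. □

This completes the proof of Theorem 8.

## 4 Integer programming and complexity consequences

We consider the program
$$\max\{w^\top x:\ Ax\le b,\ l\le x\le u,\ x\in\mathbb Z^n\}, \tag{IP}$$
where the data are rational and the bounds may be infinite. For a graph $G$, let $A_G$ be its edge-vertex incidence matrix.

**Theorem 18.**

1. *If $A$ is a $0,1$ TE matrix, then* (IP) *can be solved in polynomial time, given an oracle for the maximum weight stable set problem in the graphs $G$ such that $A_G$ is a submatrix of $A$.*
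2. *For every fixed $\Delta$,* (IP) *can be solved in polynomial time when $A$ is an integer TE matrix with $\Delta(A)\le\Delta$.*

The stable set problem in $G$ is itself an instance of (IP) with matrix $A_G$. The first statement thus gives a converse to the hardness proof of [4].

**Corollary 19.** *Let $\mathcal A$ be a class of $0,1$ TE matrices closed under taking submatrices and under permuting rows and columns. Then* (IP) *is polynomial over $\mathcal A$ if and only if the maximum weight stable set problem is polynomial over $\{G:A_G\in\mathcal A\}$.*

### 4.1 A convex formulation

Write $g\sqsubseteq d$ if, for every $a\in E$, the number $ag$ lies between $0$ and $ad$.

After scaling rows and rounding, we may assume that $A$ is $0,\pm1$ and that $b,l,u$ are integer. This does not increase $\Delta(A)$. If the linear relaxation is unbounded, it suffices to decide feasibility, which is the case $w=0$. So assume that the relaxation has an optimal solution $x^*$.

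We use the proximity argument of Cook et al. [8]. If (IP) is feasible, let $z$ be an optimal solution closest to $x^*$ in the 1-norm. Then $z-x^*$ is a nonnegative combination of at most $n$ rays whose signs on $E$ conform to those of $z-x^*$. If a ray $g$ had a coefficient at least one, then $g\sqsubseteq z-x^*$, so $z-g$ and $x^*+g$ would satisfy the constraints. Then $z-g$ would be a closer optimal solution. Since rays are $0,\pm1$ vectors, it follows that $\|z-x^*\|_\infty<n$.

It is therefore enough to solve the following *convex problem on $A$*:
$$\min\Big\{\sum_{a\in E}f_a(ax):\ x\in\mathbb Z^n\Big\}.$$
Here each $f_a:\mathbb Z\to\mathbb Q\cup\{+\infty\}$ is convex, that is, finite on an interval and with nondecreasing increments there. We require the following.

- The function of each unit vector has a finite domain and is given by a table.
- The function of each row either encodes a constraint $ax\le b_a$ by the values $0$ and $+\infty$, or is given by a finite table. Tables are allowed only for tame rows.

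Let $W$ be the total length of the domains of the variables. Initially $W=O(n^2)$. Every member of $E$ takes at most $W+1$ values on the feasible points.

### 4.2 Prime matrices

**Lemma 20.** *In a prime incidence matrix that is not TU, every tame row has at most one nonzero entry.*

*Proof.* View the rows with two nonzero entries as the edges of a multigraph on the columns. By primality, this multigraph is 2-connected or has two vertices. Call a circuit *unbalanced* if its rows are independent. Equivalently, an odd number of its rows have two entries of the same sign. As the matrix is not TU, there is an unbalanced circuit $C$.

Every edge outside $C$ lies on a path joining two vertices of $C$ and otherwise disjoint from $C$. One of the two new circuits formed by this path is unbalanced. So every edge $p$ lies on an unbalanced circuit. The other edges of that circuit define a ray $g$ supported on its vertices, and $pg=\pm2$. □

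The last case of the next proof is a persistency argument in the manner of Nemhauser and Trotter [13]; see also [10].

**Lemma 21.** *Let $A$ be a prime TE matrix. If $A$ is an incidence matrix that is not TU, then the convex problem on $A$ reduces in polynomial time to one program*
$$\max\{\hat w^\top\xi:\ \hat A\xi\le\hat b,\ \xi\text{ a }0,1\text{ vector}\}, \tag{4}$$
*where $\hat A$ is a submatrix of $A$. Otherwise, the convex problem can be solved in polynomial time.*

*Proof.* Interpolating the functions linearly gives a relaxation that is a linear program. We may assume that it is feasible, and we let $x^*$ be an optimal solution. By Theorem 8, there are four cases.

*TU matrices.* The polytope $\{x:\lfloor ax^*\rfloor\le ax\le\lceil ax^*\rceil\text{ for all }a\in E\}$ is integer, and the objective is affine on it. An optimal vertex solves the problem.

*Near-TU matrices.* Enumerate the values of at most two suitable variables, and apply the previous case.

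*Sign matrices that are not incidence matrices.* Take a row $a$ with full support and two columns $i\ne j$. Enumerate the values of $x_i$ and of $ax$, and eliminate $x_j$ using the latter. The rows with full support become even. Halve them, and rescale the arguments of their functions accordingly.

Let $M$ consist of the original rows with full support, with column $i$ deleted. Consider a minor on $h$ halved rows, with or without the row expressing $x_j$. It equals $\pm2^{-h}$ times a minor of $M$ of order $h+1<n$. Hence the new matrix is TU, and the first case applies.

*Incidence matrices that are not TU.* By Lemma 20, the rows with two nonzero entries carry only inequalities. Merge the functions of the other rows into those of the variables. If the problem is feasible, let $z$ be an optimal solution closest to $x^*$ in the 1-norm, and let $d=z-x^*$. Define $g_j=\operatorname{sign}(d_j)$ if $|d_j|\ge1$, and $g_j=0$ otherwise.

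Let $a$ be a row with two nonzero entries. If $ag>0$, then $ad>ag-1\ge0$, so $ax^*<b_a$. If $ag<0$, then $ad<ag+1$, so $a(z-g)<ax^*+1\le b_a+1$. Hence $z-g$ is feasible, and $x^*+\delta g$ is feasible for the relaxation when $\delta>0$ is small.

By convexity in each coordinate, the cost $f$ satisfies
$$f(z)-f(z-g)\ \ge\ \frac{f(x^*+\delta g)-f(x^*)}{\delta}\ \ge\ 0.$$
The choice of $z$ forces $g=0$. So each $x_j$ may be restricted to $\{\lfloor x_j^*\rfloor,\lceil x_j^*\rceil\}$, where its function is affine. This gives (4). □

To combine the pieces, we need their optimal values to depend convexly on a tame form. The near-TU case adapts an argument of Veselov and Chirkov [20] on bimodular polyhedra.

**Lemma 22.** *Let $A$ be a prime matrix that is near-TU or an incidence matrix, and let $p\in E$ be tame. Then the optimal value $h(t)$ of a convex problem on $A$, with the additional constraint $px=t$, is a convex function of $t\in\mathbb Z$.*

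*Proof.* It suffices to show that, for every integer vector $d$ with $pd\ge2$, there is an integer vector $g\sqsubseteq d$ with $pg=1$. Indeed, let $z$ and $z'$ be optimal for values $t$ and $t'\ge t+2$, and take $d=z'-z$. By convexity of each $f_a$, the total cost of $z+g$ and $z'-g$ is at most that of $z$ and $z'$. Hence $h(t+1)+h(t'-1)\le h(t)+h(t')$.

If $A$ is an incidence matrix that is not TU, then $p$ is a unit vector up to sign, by Lemma 20. The vector $g=\operatorname{sign}(d)$ is then as required.

Otherwise $\Delta(A)\le2$. Call a nonzero integer vector $d$ *irreducible* if the polytope $Q=\{x:x\sqsubseteq d\}$ has no integer points besides $0$ and $d$. Every integer vector $d$ is a sum of irreducible vectors $g\sqsubseteq d$. We show that an irreducible $d$ is a ray or the half-sum of two rays. This gives $|pd|\le1$ for irreducible $d$, which proves the claim.

The vertices of $Q$ are half-integer, and its edges are parallel to rays. Let $v=\lambda g$ be a vertex adjacent to $0$, where $g$ is a ray and $\lambda>0$. If $\lambda\ge1$, then $g\in Q$, so $d=g$. Otherwise $v=g/2$.

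Let $Z$ be the set of members $a\in E$ with $av\in\{0,ad\}$. As $v$ is a nonzero vertex, some $a_0\in Z$ satisfies $a_0v=a_0d\ne0$. The members of $Z$ take integer values on the lattice $\Gamma=\mathbb Z^n+\mathbb Zv$, which contains $\mathbb Z^n$ with index two. Since $\Delta(A)\le2$, each basis in $Z$ maps $\Gamma$ onto $\mathbb Z^n$. In the coordinates given by such a basis, $Z$ is therefore TU.

Let $C$ be the cone of feasible directions $x$ of $Q$ at $v$ that satisfy $a_0x=0$. It is pointed and defined by sign conditions on $Z$. By total unimodularity, each point of $C\cap\Gamma$ is a sum of points of $\Gamma$ lying on extreme half-lines of $C$. Apply this to $d-v\in\Gamma\setminus\mathbb Z^n$. We obtain a ray $g'$ that generates an extreme half-line of $C$ and satisfies $g'/2\in\Gamma\setminus\mathbb Z^n$.

The edge of $Q$ leaving $v$ in direction $g'$ ends at a half-integer point, so it contains the integer point $v+g'/2$. The form $a_0$ does not vanish on this point. By irreducibility, $d=v+g'/2=(g+g')/2$. □

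### 4.3 Combining the pieces

**Lemma 23.** *In polynomial time, one can either certify that a matrix is prime, or find a module one of whose factors is prime.*

*Proof.* A module with $c=0$ exists exactly when $n\ge3$ and the columns split into two nonempty sets such that no row meets both. A module with $c\ne0$ gives a partition of $E$ as in Lemma 6. Such a partition is found by applying Lemma 7 to all choices of two independent members of $E$ on each side. So a module can be found whenever there is one.

Let $J$ be a module, and choose one of its factors. If this factor is not prime, let $J'$ be one of its modules. We obtain a new module of $A$ as follows.

- If the factor is $A'$, take $J'$ when $\operatorname{supp}(p)\not\subseteq J'$. Otherwise take $J'$ together with all the columns outside $J$.
- If the factor is $A''$, take $J'$ when it does not contain the column $c$. Otherwise take $J\cup(J'\setminus\{c\})$.

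In each case, the rank condition follows from (1). In the first alternative of each item, the new first factor has $|J'|$ columns. In the second alternative, the new second factor has $|J'|-1$ fewer columns than the chosen factor. We thus always obtain a smaller factor, and at most $n$ repetitions lead to a prime one. □

**Lemma 24.** *Let $A$ be a tame 2-sum of TE matrices, as in (1). Let $A'/p$ be a trim of $A'$ at $p$.*

1. *The rows of $A'/p$ need no scaling.*
2. *If $A'$ is not TU, then $\Delta(A_2)\le\Delta(A)/2$.*
3. *If $A''$ is not TU, then $\Delta(A'/p)\le\Delta(A)/2$.*

*Proof.* Consider a nonzero minor of $A'$ on the row $p$ and a set $R$ of rows of $A_1$. The cofactors of $p$ form a ray multiplied by a maximal minor of $R$. Since $p$ is tame, the minor equals that maximal minor up to sign.

In particular, no $2\times2$ minor using $p$ equals $\pm2$, which gives the first statement. It also follows that $\Delta(A_1)=\Delta(A')$. As $\Delta(A)\ge\Delta(A_1)\Delta(A_2)$, this gives the second.

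For the third, each minor of $A'/p$ equals $\pm\det M'$ for some square submatrix $M'$ of $A'$ using $p$. Let $M''$ be a submatrix of $A''$ with determinant $\pm2$. We exhibit a minor of $A$ equal to $\pm2\det M'$, where we may assume that $\det M'\ne0$.

If $M''$ avoids the column $c$, take a submatrix of $A_1$ with determinant $\pm\det M'$. Together with $M''$, it forms a block triangular submatrix of $A$. If $M''$ uses $c$, then the product $\operatorname{diag}(I,M'')\operatorname{diag}(M',I)$, in which the column $c$ is matched with the row $p$, is a submatrix of $A$. □

*Proof of Theorem 18.* We solve the convex problem recursively. If $A$ is prime, we apply Lemma 21. Otherwise, Lemma 23 gives a presentation (1) with a prime factor, which we call the *leaf*. By Lemma 5, this 2-sum is tame.

Once the value $t=px_J$ is fixed, the problem splits into two. One is a convex problem on $A'$ with the constraint $px_J=t$. The other is a convex problem on $A''$ in which the variable of the column $c$ equals $t$. The rows carrying tables are still tame in the factors. By Lemma 21, we compute the optimal value $h(t)$ on the leaf for each of the at most $W+1$ possible values of $t$. There are then two cases.

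*The leaf is near-TU or an incidence matrix.* Then $h$ is convex by Lemma 22. We assign it to the tame row $p$, or to the variable of the column $c$, in the other factor. This gives a single convex problem with fewer columns, and neither $W$ nor $\Delta(A)$ increases.

*The leaf is neither.* Then it is a sign matrix and is not TU. We branch on $t$, and solve the problem on the other factor recursively for each value.

- If the leaf is $A'$, fixing $t$ leaves a convex problem on $A_2$.
- If the leaf is $A''$, we eliminate one variable using $px_J=t$. This leaves a convex problem on $A'/p$. Tame rows remain tame, and the row expressing the eliminated variable is tame, because the rays of $A'/p$ come from rays of $A'$.

In both situations $W$ does not increase, and the largest minor is at least halved by Lemma 24.

Each branch of the recursion thus has at most $n$ steps, of which at most $\log_2\Delta(A)$ are branchings. Every finite table entry is, up to sign, a partial sum of the original objective at an integer point of the initial box, so it has polynomial size. An optimal solution is recovered by backtracking.

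For the second statement, the recursion has $n^{O(1+\log\Delta)}$ steps. Each program (4) has at most two nonzero entries per row and minors at most $\Delta$ in absolute value. It is solved in polynomial time by Theorem 4.

For the first statement, all the matrices encountered are submatrices of $A$, possibly with additional rows having at most one nonzero entry. Since $0,1$ sign matrices are TU, no branching occurs. So only polynomially many programs (4) arise.

In each of them, the constraints on two variables have the form $\xi_i+\xi_j\le\beta$ with $\beta$ integer. Such a constraint is infeasible if $\beta<0$, fixes both variables if $\beta=0$, and is redundant if $\beta\ge2$. Remove the fixed variables and the redundant or repeated constraints, and set the unconstrained variables optimally. What remains is a maximum weight stable set problem in a graph $G$ such that $A_G$ is a submatrix of $A$. □

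## Conclusion

Up to row scaling, TE matrices are the tame 2-sums of incidence matrices of signed graphs and of two classes of matrices close to TU ones. This identifies the stable set problem as the only obstacle to integer programming over $0,1$ TE matrices, and gives a polynomial algorithm for TE matrices with bounded minors.

The near-TU matrices are defined here by conditions on their submatrices, and we do not list them. They include all TU matrices and all minimally non-TU matrices, for which constructions were given by Seymour [17] and Truemper [18]; see [15] for the matroid background. It would be interesting to extend these constructions to the whole class.
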